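\documentclass[12pt,a4paper,headings=small]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\rpear}{\rho_{\mathrm{Pear}}}
\newcommand{\weak}{\stackrel{\mathcal L}{\to}}

\begin{document}

\title{Asymptotics of the Lancaster correlation -- a short proof based on exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the limit theorem of Holzmann and Klar for the rank and moment-based estimators of the Lancaster correlation, under the original assumptions. The difficult part is the asymptotic normality of rank statistics with unbounded scores under an arbitrary copula, for which the existing proof relies on Chernoff--Savage theory. We use exchangeability to reduce the problem to the ranks of a fixed number of observations. Given these observations, their ranks are shifted binomial counts, and the ordinary delta method applies. No empirical processes, rank central limit theorems or Riemann sum estimates are needed, and the case of independence follows from the general formula.
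\end{abstract}

\section{Introduction}

Two random quantities may be strongly dependent and yet uncorrelated. The maximum correlation of \citet{hirschfeld} and \citet{gebelein} detects every form of dependence, at the price of a supremum over all transformations of the two variables. For densities with a diagonal expansion in Hermite polynomials \citep{lancaster,sarmanov}, linear or quadratic transformations already attain this supremum. This led \citet{hk} to define the \emph{Lancaster correlation}: standardize the margins, compute the correlation of the variables and that of their squares, and take the larger absolute value.

Their main result is the asymptotic distribution of a rank-based and a moment-based estimator. It consists of their Theorem~3, which passes from a jointly asymptotically normal pair of correlations to the maximum, and of their Propositions~1 and~2, which establish this joint normality. We prove all three statements, and keep their numbers from the arXiv version.

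The difficulty lies in the rank-based estimator, since the normal scores are unbounded and nothing is assumed about the copula. \citet{hk} take the required expansion from the proof of Theorem~2.1 in \citet{rsz}. They add error bounds for the Riemann sums that normalize the scores, and they treat independence separately by means of antiranks and a rank central limit theorem. The method of \citet{rsz} descends from \citet{cs} and \citet{bhuchongkul}. It expands the statistic in the empirical distribution functions, and controls several remainder terms by uniform bounds on these functions near the boundary.

Other approaches do not cover this setting as they stand. The projection method of \citet{hajek} and the simplified proofs of the Chernoff--Savage theorem by \citet{akritas} and \citet{dr} concern statistics which involve a single ranking. Among the results based on the empirical copula process, \citet{rwz} admit arbitrary copulas but require bounded scores, while \citet{bbv} admit unbounded scores but require second derivatives of the copula. The recent coupling argument of \citet{zhao} gives sharp remainder bounds for the normal scores correlation, but assumes a Gaussian copula.

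Our argument runs as follows. The error made in linearizing a rank statistic is an average of $n$ exchangeable terms. Its $L^1$ norm is therefore at most that of the average of the first $m$ terms. For fixed $m$, and given the first $m$ observations, this shorter average is asymptotically normal by the ordinary delta method. The limiting variance tends to zero as $m\to\infty$ by the law of large numbers. The only estimate needed is a moment bound for a single term, and it follows from the mean and variance of the beta distribution.

This argument, which proves Lemma~\ref{lem:rank} below, is our contribution, and we know of no earlier use of it for rank statistics. The expansion in that lemma is classical, see \citet{rsz} for product scores and \citet{ggr} for more general ones. Bounding an average by a subaverage through convexity is familiar from \citet{hoeffding}. The final passage to the maximum is an instance of the directional delta method \citep{shapiro}, and we claim no novelty for that step.

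Section~\ref{sec:def} puts the two coefficients into a common notation. Section~\ref{sec:results} states the limit theorems, and Section~\ref{sec:conclusion} comments on the scope of the method. Complete proofs are in the appendix.

\section{The Lancaster correlation coefficients and their estimators}\label{sec:def}

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of $(X,Y)$. We write $\rpear$ for Pearson's correlation, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. Everything defined for $X$ is defined for $Y$ in the same way.

In the \emph{moment case} we assume $\Ex[X^8]+\Ex[Y^8]<\infty$ and set
\[
\breve X=\frac{X-\Ex[X]}{\sd(X)},\qquad \hat X_i=\frac{X_i-\bar X}{s_X},
\]
where $\bar X$ is the sample mean and $s_X^2=n^{-1}\sum_i(X_i-\bar X)^2$. The linear Lancaster correlation is $\rho_{\mathrm{L,l}}=\max_{j=1,2}|\rpear(\breve X^j,\breve Y^j)|$. Its definition presupposes that none of $X,Y,\breve X^2,\breve Y^2$ is almost surely constant.

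In the \emph{rank case} we assume only that the marginal distribution functions $F_X$ and $F_Y$ are continuous, and set
\[
\tilde X=\Phi^{-1}(F_X(X)),\qquad
\hat X_i=\Phi^{-1}\Big(\frac1{n+1}\sum_{l=1}^n\ind\{X_l\le X_i\}\Big).
\]
The Lancaster correlation is $\rho_{\mathrm L}=\max_{j=1,2}|\rpear(\tilde X^j,\tilde Y^j)|$.

Almost surely, the $\hat X_i$ do not change if $X$ is replaced by $\breve X$ in the first case, or by $\tilde X$ in the second. \emph{From now on we therefore assume that $X$ and $Y$ are standardized}: they have mean $0$ and variance $1$, and in the rank case each is standard normal. In both cases let, for $j=1,2$,
\[
\rho_j=\rpear(X^j,Y^j),\qquad
\hat\rho_j=\text{the sample correlation of }(\hat X_i^j,\hat Y_i^j),\ i=1,\ldots,n.
\]
The $\hat\rho_j$ are well defined with probability tending to one. The coefficient is then $\rho=\max(|\rho_1|,|\rho_2|)$, and the estimator of \citet{hk} is $\hat\rho=\max(|\hat\rho_1|,|\hat\rho_2|)$.

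\section{Asymptotic distributions}\label{sec:results}

One formula describes the asymptotic covariance in both cases. Let
\[
p_j(x)=\frac{x^j-\Ex[X^j]}{\sd(X^j)},\qquad q_j(y)=\frac{y^j-\Ex[Y^j]}{\sd(Y^j)},
\]
and let
\[
f_j(x,y)=p_j(x)q_j(y)-\frac{\rho_j}{2}\big(p_j(x)^2+q_j(y)^2\big)
\]
be the usual influence function of a Pearson correlation. The effect of standardizing empirically is expressed by the operator
\[
(\Gamma f)(x,y)=\Ex\big[\partial_1f(X,Y)\,\kappa(X,x)+\partial_2f(X,Y)\,\kappa(Y,y)\big],
\]
where
\[
\kappa(u,x)=\begin{cases}
-x-u\,(x^2-1)/2&\text{in the moment case},\\[2pt]
\big(\ind\{x\le u\}-\Phi(u)\big)/\varphi(u)&\text{in the rank case}.
\end{cases}
\]
Let $\Sigma$ be the covariance matrix of $(f_j+\Gamma f_j)(X,Y)$, $j=1,2$. We shall show that
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\rho_1-\rho_1,\ \hat\rho_2-\rho_2)\ \weak\ (U,V)\sim\mathcal N_2(0,\Sigma).
\end{equation}
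Normal distributions are allowed to be degenerate.

\begin{proposition}\label{prop:moment}
In the moment case \eqref{eq:clt} holds. For independent $X$ and $Y$,
\begin{equation}\label{eq:ind}
\Sigma_{11}=\Sigma_{22}=1,\qquad
\Sigma_{12}=\frac{\Ex[X^3]\,\Ex[Y^3]}{\sqrt{(\Ex[X^4]-1)(\Ex[Y^4]-1)}}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:rank}
In the rank case \eqref{eq:clt} holds, whatever the copula of $(X,Y)$. For independent $X$ and $Y$, the matrix $\Sigma$ is the identity.
\end{proposition}

The main theorem applies to any pair of estimators with a centred normal limit, and hence to both Lancaster correlations.

\begin{theorem}[\citealp{hk}]\label{thm:main}
Suppose that \eqref{eq:clt} holds for some $\Sigma$, as it does in the moment case and in the rank case. Then $\sqrt n\,(\hat\rho-\rho)$ converges in distribution to
\begin{enumerate}
\item[(i)] $U$ if $|\rho_1|>|\rho_2|$, and $V$ if $|\rho_1|<|\rho_2|$;
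\item[(ii)] $\max(U,V)$ if $\rho_1=\rho_2\ne0$, and $\max(-U,V)$ if $\rho_1=-\rho_2\ne0$;
\item[(iii)] $\max(|U|,|V|)$ if $\rho_1=\rho_2=0$.
\end{enumerate}
When $\Sigma$ is the identity, the limit in (iii) has distribution function $(2\Phi(z)-1)^2$, $z>0$. For independent $X$ and $Y$ this is so in the rank case, and also in the moment case provided that $\Ex[X^3]\,\Ex[Y^3]=0$.
\end{theorem}

For completeness we also derive the known laws of the maxima in (ii) and (iii), see \citet{ker} and \citet{hk}.

\begin{lemma}\label{lem:max}
Let $(U,V)$ be centred normal with standard deviations $\sigma_1,\sigma_2>0$ and correlation $\tau\in(-1,1)$. Let $\varphi_j$ be the $\mathcal N(0,\sigma_j^2)$ density, put
\[
F_1(z\mid t)=\Phi\Big(\frac{z-\tau\sigma_2t/\sigma_1}{\sigma_2\sqrt{1-\tau^2}}\Big),
\]
and define $F_2$ by exchanging $\sigma_1$ and $\sigma_2$. The distribution function and density of $\max(U,V)$ are
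\[
\int_{-\infty}^z\varphi_1(t)F_1(z\mid t)\dd t
\qquad\text{and}\qquad
\sum_{j=1}^2\varphi_j(z)F_j(z\mid z).
\]
For $\max(-U,V)$, replace $\tau$ by $-\tau$. Those of $\max(|U|,|V|)$ are, for $z>0$,
\[
2\int_0^z\varphi_1(t)\big(F_1(z\mid t)-F_1(-z\mid t)\big)\dd t
\quad\text{and}\quad
2\sum_{j=1}^2\varphi_j(z)\big(F_j(z\mid z)-F_j(-z\mid z)\big).
\]
\end{lemma}

\begin{remark}[Covariance in the moment case]
In the moment case, $f_j+\Gamma f_j$ is a constant plus a linear combination of the twelve monomials used by \citet{hk}. Collecting the coefficients in a $2\times12$ matrix $M$ gives their representation $\Sigma=M\Sigma_mM^\top$, where $\Sigma_m$ is the covariance matrix of the monomials.
\end{remark}

\begin{remark}[Lancaster distributions]
Suppose that $(X,Y)$ has standard normal margins and a density with a diagonal Hermite expansion. Then $\Ex[q_j(Y)\mid X]=\rho_jp_j(X)$ and $\Ex[p_j(X)\mid Y]=\rho_jq_j(Y)$. By \eqref{eq:regression} below, $\Gamma f_j=0$ for both choices of $\kappa$. So for these distributions the rank and moment-based estimators differ by $o_\PP(n^{-1/2})$. For $j=1$ and the bivariate normal distribution, compare \citet{kw}.
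\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The proof evaluates the empirical distribution functions only at finitely many fixed points, so it needs no uniform control of them. The beta moments involve one margin at a time, so it needs no condition on the copula. The normalizing constants of the scores are themselves rank statistics covered by the same lemma, so they need no separate analysis.

Lemma~\ref{lem:rank} allows scores that grow like any power smaller than $1/2$ of the inverse distance to the boundary, and its proof carries over to more than two variables. The method gives no rate for the remainder, and we have not pursued uniformity in the underlying distribution. Neither is part of the theorem considered here.

\appendix
\part*{Appendix}

\section*{Proof of Propositions \ref{prop:moment} and \ref{prop:rank}}

\begin{proof}
We show below that, in both cases and for each polynomial $f$ of degree at most four, $(\Gamma f)(X,Y)$ is centred and square integrable, and
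\begin{equation}\label{eq:poly}
\frac1n\sum_{i=1}^nf(\hat X_i,\hat Y_i)=\frac1n\sum_{i=1}^n(f+\Gamma f)(X_i,Y_i)+o_\PP(n^{-1/2}).
\end{equation}
Note that $f(X,Y)$ is square integrable by our assumptions.

\medskip\noindent
\textit{The propositions follow from \eqref{eq:poly}.}
Fix $j$ and put $\mu_{kl}=n^{-1}\sum_ip_j(\hat X_i)^kq_j(\hat Y_i)^l$. Correlations are invariant under increasing affine maps, so
\[
\hat\rho_j=\frac{\mu_{11}-\mu_{10}\mu_{01}}{\sqrt{(\mu_{20}-\mu_{10}^2)(\mu_{02}-\mu_{01}^2)}}.
\]
By \eqref{eq:poly}, $(\mu_{11},\mu_{10},\mu_{01},\mu_{20},\mu_{02})=(\rho_j,0,0,1,1)+O_\PP(n^{-1/2})$. Taylor's formula and \eqref{eq:poly} with $f=f_j$ give
\[
\hat\rho_j-\rho_j=\mu_{11}-\frac{\rho_j}2(\mu_{20}+\mu_{02})+O_\PP(n^{-1})
=\frac1n\sum_{i=1}^n(f_j+\Gamma f_j)(X_i,Y_i)+o_\PP(n^{-1/2}).
\]
The summands are centred, so \eqref{eq:clt} follows from the central limit theorem. Next,
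\begin{equation}\label{eq:regression}
\Ex[\partial_1f_j(X,Y)\mid X]=p_j'(X)\big(\Ex[q_j(Y)\mid X]-\rho_jp_j(X)\big),
\end{equation}
and symmetrically for $\partial_2f_j$. Under independence $\rho_j=0$ and these conditional expectations vanish. Hence $\Gamma f_j=0$ and $\Sigma_{jl}=\Ex[p_j(X)p_l(X)]\,\Ex[q_j(Y)q_l(Y)]$, which is \eqref{eq:ind}. In the rank case $\Ex[X^3]=0$, so this matrix is the identity.

\medskip\noindent
\textit{Proof of \eqref{eq:poly} in the moment case.}
We have $\hat X_i=X_i+\varepsilon X_i+\delta$, where
\[
\varepsilon=\frac1{s_X}-1=-\frac1{2n}\sum_{i=1}^n(X_i^2-1)+O_\PP(n^{-1}),\qquad
\delta=-\frac{\bar X}{s_X}=-\bar X+O_\PP(n^{-1}).
\]
The left side of \eqref{eq:poly} is a polynomial in $\varepsilon$, $\delta$ and their counterparts for $Y$, all of which are $O_\PP(n^{-1/2})$. Its coefficients converge by the law of large numbers, so the terms of degree two or more are $O_\PP(n^{-1})$. The constant term is $n^{-1}\sum_if(X_i,Y_i)$. The coefficients of $\varepsilon$ and $\delta$ tend to $\Ex[X\partial_1f(X,Y)]$ and $\Ex[\partial_1f(X,Y)]$, and likewise for $Y$. This gives \eqref{eq:poly}. Moreover $\Gamma f$ is a linear combination of $x$, $x^2-1$, $y$ and $y^2-1$, and so is centred and square integrable.

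\medskip\noindent
\textit{Proof of \eqref{eq:poly} in the rank case.}
Write $J=\Phi^{-1}$ and $w(s)=s(1-s)$. For $x\ge0$ we have $1-\Phi(x)=\int_0^\infty\varphi(x+y)\dd y\le e^{-x^2/2}$. By symmetry, $w(s)\le e^{-J(s)^2/2}$ for all $s\in(0,1)$. Since $J'=1/\varphi(J)$, this yields
\[
J(s)^2\le2\log(1/w(s)),\qquad 0<w(s)J'(s)\le\sqrt{2\pi}.
\]
For $\Psi(s,t)=f(J(s),J(t))$, the left side of \eqref{eq:growth} below is therefore at most a constant times $(\log h(z))^2$, and Lemma~\ref{lem:rank} applies with $a=1/4$. Take $Z_i=(\Phi(X_i),\Phi(Y_i))$. Then $\Psi(\hat Z_i)=f(\hat X_i,\hat Y_i)$, and $g(Z_i)=(\Gamma f)(X_i,Y_i)$ by the chain rule. Thus the lemma gives the claim.
\end{proof}

It remains to state and prove the lemma. Let $Z=(S,T)$ have uniform margins on $(0,1)$ and an arbitrary joint law $C$. Let $Z_i=(S_i,T_i)$ be independent copies of $Z$, with normalized ranks
\[
\hat Z_i=(\hat S_i,\hat T_i)=\frac1{n+1}\sum_{l=1}^n\big(\ind\{S_l\le S_i\},\ \ind\{T_l\le T_i\}\big).
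\]
For $z=(s,t)\in(0,1)^2$ put $h(z)=1/w(s)+1/w(t)$, where again $w(s)=s(1-s)$.

\begin{lemma}\label{lem:rank}
Let $\Psi:(0,1)^2\to\mathbb R$ be continuously differentiable and satisfy
\begin{equation}\label{eq:growth}
|\Psi(z)|+w(s)\,|\partial_1\Psi(z)|+w(t)\,|\partial_2\Psi(z)|\le K\,h(z)^a
\end{equation}
for some $K<\infty$ and $0<a<1/2$. Define
\[
k_z(s',t')=\partial_1\Psi(z)\big(\ind\{s'\le s\}-s\big)+\partial_2\Psi(z)\big(\ind\{t'\le t\}-t\big),\qquad
g(z')=\Ex[k_Z(z')].
\]
Then $g(Z)$ is centred and square integrable, and
\[
\Ex\Big|\frac1{\sqrt n}\sum_{i=1}^n\big(\Psi(\hat Z_i)-\Psi(Z_i)-g(Z_i)\big)\Big|\to0.
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the norm of $L^2(C)$. Each $k_z$ is centred, and since $\ind\{S\le s\}$ has variance $w(s)$, we have $\|k_z\|\le Kh(z)^{a+1/2}$. As $\int_0^1w(s)^{-c}\dd s<\infty$ for $c<1$, it follows that $\Ex\|k_Z\|<\infty$. By Minkowski's integral inequality and Fubini's theorem, $g$ is a centred element of $L^2(C)$.

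For $m\le n$ put
\[
\Delta_i=\sqrt n\big(\Psi(\hat Z_i)-\Psi(Z_i)\big),\qquad
G_n=\frac1{\sqrt n}\sum_{l=1}^ng(Z_l),\qquad
W_{m,n}=\frac1m\sum_{i=1}^m\Delta_i-G_n.
\]
We must show that $\Ex|W_{n,n}|\to0$.

\medskip\noindent
\textit{Step 1: reduction to $m$ observations.}
The variable $W_{n,n}$ is the average of $m^{-1}\sum_{i\in I}\Delta_i-G_n$ over all subsets $I\subset\{1,\ldots,n\}$ of size $m$. Permuting the sample permutes the $\Delta_i$ and fixes $G_n$, so each of these variables has the law of $W_{m,n}$. Hence
\begin{equation}\label{eq:exchange}
\Ex|W_{n,n}|\le\Ex|W_{m,n}|.
\end{equation}

\medskip\noindent
\textit{Step 2: the delta method.}
Fix $m$ and condition on $Z_i=z_i=(s_i,t_i)$, $i\le m$. For these $i$,
\[
\sqrt n\,(\hat Z_i-z_i)=\frac1{\sqrt n}\sum_{l=m+1}^n\big(\ind\{S_l\le s_i\}-s_i,\ \ind\{T_l\le t_i\}-t_i\big)+O(n^{-1/2}).
\]
The right side is $O_\PP(1)$ and $\Psi$ is differentiable at $z_i$, so $\Delta_i=n^{-1/2}\sum_{l>m}k_{z_i}(Z_l)+o_\PP(1)$. By the central limit theorem, $W_{m,n}$ is conditionally asymptotically normal, with mean zero and standard deviation
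\[
v_m=\Big\|\frac1m\sum_{i=1}^mk_{Z_i}-g\Big\|.
\]
Integrating over $Z_1,\ldots,Z_m$, we obtain by dominated convergence that
\begin{equation}\label{eq:mixture}
W_{m,n}\weak v_m\,\xi\qquad(n\to\infty),
\end{equation}
where $\xi$ is standard normal and independent of $v_m$.

\medskip\noindent
\textit{Step 3: uniform integrability.}
Put
\[
D=\frac{|S_1-\hat S_1|}{w(\hat S_1)}+\frac{|T_1-\hat T_1|}{w(\hat T_1)},\qquad
H=\max\big(h(Z_1),h(\hat Z_1)\big).
\]
We claim that
\begin{equation}\label{eq:chord}
|\Psi(\hat Z_1)-\Psi(Z_1)|\le4K\,H^aD.
\end{equation}
If $D>1/2$, this follows from $|\Psi|\le Kh^a$. If $D\le1/2$, then $|w'|\le1$ shows that $w(s)\ge w(\hat S_1)/2$ and $w(t)\ge w(\hat T_1)/2$ for all $(s,t)$ on the segment from $\hat Z_1$ to $Z_1$. There, \eqref{eq:growth} gives $|\partial_1\Psi|\le4KH^a/w(\hat S_1)$ and $|\partial_2\Psi|\le4KH^a/w(\hat T_1)$, and \eqref{eq:chord} follows from the mean value theorem.

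Given that $S_1$ has rank $l$, its density is proportional to $s^{l-1}(1-s)^{n-l}$. The mean and variance of this beta distribution are
\[
\Ex[S_1\mid\hat S_1]=\hat S_1,\qquad \operatorname{Var}(S_1\mid\hat S_1)=\frac{w(\hat S_1)}{n+2}.
\]
Let $0<c<1$. The conditional Jensen inequality, applied first to the concave function $x^c$ and then to the convex function $w^{-c}$, gives
\[
\Ex\Big[\Big(\frac{n\,(S_1-\hat S_1)^2}{w(\hat S_1)^2}\Big)^{c}\Big]
\le\Ex\big[w(\hat S_1)^{-c}\big]\le\Ex\big[w(S_1)^{-c}\big]<\infty.
\]
The same holds for $T_1$. Thus, uniformly in $n$, $\sqrt nD$ is bounded in $L^\alpha$ for $1\le\alpha<2$, and $H^a$ is bounded in $L^\beta$ for $1\le\beta<1/a$. Since $a<1/2$, we can choose these exponents so that $1/p:=1/\alpha+1/\beta<1$. By \eqref{eq:chord} and H\"older's inequality, $\Delta_1$ is bounded in $L^p$. All $\Delta_i$ have the same law and $\Ex[G_n^2]=\|g\|^2$, so $(W_{m,n})_{n\ge m}$ is uniformly integrable. Now \eqref{eq:exchange} and \eqref{eq:mixture} yield, for every $m$,
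\[
\limsup_{n\to\infty}\Ex|W_{n,n}|\le\Ex|v_m\xi|\le\Ex[v_m].
\]

\medskip\noindent
\textit{Step 4: the law of large numbers.}
The $k_{Z_i}$ are independent and identically distributed elements of $L^2(C)$ with mean $g$, so $\Ex[v_m]\to0$ is the law of large numbers in Hilbert space. We recall its proof. Split $k_{Z_i}$ according to whether its norm exceeds $m^{1/4}$, and centre both parts. Orthogonality for the bounded parts and the triangle inequality for the others give
\[
\Ex[v_m]\le m^{-1/4}+2\,\Ex\big[\|k_Z\|\,\ind\{\|k_Z\|>m^{1/4}\}\big]\to0.\qedhere
\]
\end{proof}

\section*{Proof of Theorem \ref{thm:main} and Lemma \ref{lem:max}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=(\rho_1,\rho_2)$, $\hat r=(\hat\rho_1,\hat\rho_2)$ and $E=\{(\pm1,0),(0,\pm1)\}$. Then $\rho=\max_{e\in E}e\cdot r$ and $\hat\rho=\max_{e\in E}e\cdot\hat r$. Let $A=\{e\in E:e\cdot r=\rho\}$. Since $E$ is finite and $\hat r\to r$ in probability, the second maximum is attained in $A$ with probability tending to one. On that event,
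\[
\sqrt n\,(\hat\rho-\rho)=\max_{e\in A}\,e\cdot\sqrt n\,(\hat r-r).
\]
By the continuous mapping theorem, the limit is $\max_{e\in A}e\cdot(U,V)$.

In case (i), this is $\pm U$ or $\pm V$, respectively. In case (ii), it is $\max(\operatorname{sgn}(\rho_1)U,\operatorname{sgn}(\rho_2)V)$. The stated forms follow because $(-U,-V)$ has the law of $(U,V)$. In case (iii), $A=E$. If $\Sigma$ is the identity, then $\PP(|U|\le z,|V|\le z)=(2\Phi(z)-1)^2$. The last assertion follows from Propositions~\ref{prop:moment} and~\ref{prop:rank}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
We have $F_1(z\mid t)=\PP(V\le z\mid U=t)$. Conditioning on $U$ and using the symmetry of $(U,V)$ gives both distribution functions. It also gives
\begin{align*}
\PP(V<U\le z)&=\int_{-\infty}^z\varphi_1(t)F_1(t\mid t)\dd t,\\
\PP(|V|<|U|\le z)&=2\int_0^z\varphi_1(t)\big(F_1(t\mid t)-F_1(-t\mid t)\big)\dd t.
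\end{align*}
Ties have probability zero. Adding the same expressions with $U$ and $V$ exchanged, we read off the densities.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akritas(1984)]{akritas}
Akritas, M. G. (1984). A simple proof for the Chernoff--Savage theorem. \emph{Statist. Probab. Lett.} 2, 39--44.

\bibitem[Berghaus et~al.(2017)]{bbv}
Berghaus, B., A. B\"ucher, and S. Volgushev (2017). Weak convergence of the empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23, 743--772. arXiv:1411.5888.

\bibitem[Bhuchongkul(1964)]{bhuchongkul}
Bhuchongkul, S. (1964). A class of nonparametric tests for independence in bivariate populations. \emph{Ann. Math. Statist.} 35, 138--149.

\bibitem[Chernoff and Savage(1958)]{cs}
Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

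\bibitem[Denker and R\"osler(1985)]{dr}
Denker, M. and U. R\"osler (1985). Some contributions to Chernoff--Savage theorems. \emph{Statist. Decisions} 3, 49--76.

\bibitem[Gebelein(1941)]{gebelein}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.

\bibitem[Genest et~al.(1995)]{ggr}
Genest, C., K. Ghoudi, and L.-P. Rivest (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. \emph{Biometrika} 82, 543--552.

\bibitem[H\'ajek(1968)]{hajek}
H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. \emph{Ann. Math. Statist.} 39, 325--346.

\bibitem[Hirschfeld(1935)]{hirschfeld}
Hirschfeld, H. O. (1935). A connection between correlation and contingency. \emph{Proc. Cambridge Philos. Soc.} 31, 520--524.

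\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Holzmann and Klar(2025)]{hk}
Holzmann, H. and B. Klar (2025). Lancaster correlation: a new dependence measure linked to maximum correlation. \emph{Scand. J. Statist.}, doi:10.1111/sjos.12733. arXiv:2303.17872.

\bibitem[Ker(2001)]{ker}
Ker, A. P. (2001). On the maximum of bivariate normal random variables. \emph{Extremes} 4, 185--190.

\bibitem[Klaassen and Wellner(1997)]{kw}
Klaassen, C. A. J. and J. A. Wellner (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.

\bibitem[Lancaster(1958)]{lancaster}
Lancaster, H. O. (1958). The structure of bivariate distributions. \emph{Ann. Math. Statist.} 29, 719--736.

\bibitem[Radulovi\'c et~al.(2017)]{rwz}
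Radulovi\'c, D., M. Wegkamp, and Y. Zhao (2017). Weak convergence of empirical copula processes indexed by functions. \emph{Bernoulli} 23, 3346--3384. arXiv:1410.4150.

\bibitem[Ruymgaart et~al.(1972)]{rsz}
Ruymgaart, F. H., G. R. Shorack, and W. R. van Zwet (1972). Asymptotic normality of nonparametric tests for independence. \emph{Ann. Math. Statist.} 43, 1122--1135.

\bibitem[Sarmanov and Bratoeva(1967)]{sarmanov}
Sarmanov, O. V. and Z. N. Bratoeva (1967). Probabilistic properties of bilinear expansions of Hermite polynomials. \emph{Theory Probab. Appl.} 12, 470--481.

\bibitem[Shapiro(1991)]{shapiro}
Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.} 30, 169--186.

\bibitem[Zhao(2026)]{zhao}
Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

\end{thebibliography}

\end{document}
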